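# NEAR-OPTIMAL UPLOAD FOR TWO-SERVER ROBUST MEDIANS WITH INFORMATION-THEORETIC SHARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bucketed median makes federated learning robust while keeping secure computation between two servers cheap. Its cost falls on the $n$ clients, each of which uploads about $b\log n$ bits per model coordinate to describe one of $b$ buckets. We determine how far this can be reduced when each client sends one message to each of two semi-honest servers, and each message alone is independent of the client's input. Suppose the servers may exchange $c$ bits per coordinate, where $c$ is at least polylogarithmic, and the output must stay in the honest range whenever honest clients outnumber faulty ones by $\Delta$. Up to polylogarithmic factors, the optimal upload per coordinate is $1+\min\{b,\,n/(c+\Delta^2)\}$. For the exact median with $n$ odd and $bc\le n$, it is $\frac{b-1}{2}\log_2\frac{n}{bc}$, up to a doubly logarithmic term per bucket. The lower bounds allow arbitrary encodings, joint coding of all coordinates, and any number of rounds between the servers.

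## 1 INTRODUCTION

In federated learning (McMahan et al., 2017), the coordinate-wise median is a standard defense against faulty clients (Yin et al., 2018). It is harder to compute privately than the mean, because it is not linear in the updates.

*Scalable Robust Federated Learning with Provable Security Guarantees*, henceforth SRFL, addresses this by bucketing. Each client rounds each coordinate to one of $b$ buckets and secret-shares the corresponding unit vector between two servers. The servers add the shares and locate the median with $b$ secure comparisons, however many clients there are. The upload, however, grows from $\log b$ bits to about $b\log n$ bits per coordinate, and SRFL's convergence theorem asks for more buckets as the target accuracy improves.

It is not obvious that this cost is necessary. A client could use nonlinear shares or encode many coordinates together. The servers could talk more, or settle for an approximate rank. Our main result is a **lower bound that covers all of these options, with nearly matching protocols**. It concerns one aggregation on worst-case inputs, with two servers, one upload per client, information-theoretically private shares, and failure probability $n^{-3}$. In the following summary, $b$ and the dimension are polynomial in $n$, and the server traffic $c$ per coordinate is at least polylogarithmic.

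- **The trade-off.** With $f$ faulty clients and margin $\Delta=n-2f$, the optimal upload is $1+\min\{b,n/(c+\Delta^2)\}$ up to polylogarithmic factors. For example, an exact median is possible with upload and traffic both $\tilde O(\sqrt n)$. If $b\ge\sqrt n$, one of the two must be $\tilde\Omega(\sqrt n)$.
- **The price of the last faults.** Polylogarithmic upload and traffic suffice against $n/2-\sqrt n$ faulty clients. Tolerating every minority, as SRFL does, requires upload $\tilde\Omega(\min\{b,n\})$ at the same traffic.
- **The leading constant.** For the exact median with $n$ odd and $b,c\le n^{o(1)}$, the optimal upload is $(\frac12+o(1))(b-1)\log_2 n$. In this range SRFL's upload can be reduced by an asymptotic factor of $2b/(b-1)$, and no further.

## 2 Related Work

SRFL takes its histogram encoding from Prio (Corrigan-Gibbs & Boneh, 2017). Prio+ (Addanki et al., 2022) shortens uploads with Boolean shares, at the price of server traffic linear in $n$. Distributed point functions compress shared unit vectors under computational assumptions (Gilboa & Ishai, 2014; Boneh et al., 2021). For two servers such assumptions are necessary, while three servers admit statistically private keys of size $b^{o(1)}$ (Boyle et al., 2022). The two-server impossibility concerns keys that expand into additive shares without interaction. A median protocol may interact, and need not produce shares of a histogram at all. We know of no earlier upload–traffic trade-off for such protocols.

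Our lower bound uses ideas from information complexity. The conditioning in Lemma C.2 is that of Barak et al. (2010), and the conditional independence it creates is central to the XOR lemma of Yu (2022). The $\Delta^2$ term reflects the same phenomenon as the Gap-Hamming lower bound (Chakrabarti & Regev, 2011). The closest result in technique is the gap-majority lemma of Sawettamalya & Yu (2026), who turn a protocol for a sum into a single-copy protocol with proportionally smaller variance and information cost; see also Braverman et al. (2020). Lemma C.2 is a statement of this kind, which we prove directly for vector sums and additive local estimates. Lemma C.3 converts it into a bound on share length. That step is analogous to lower bounds for two-query locally decodable codes (Kerenidis & de Wolf, 2003).

Our protocols use secure binary search (Aggarwal et al., 2004), dyadic Count-Min tables (Cormode & Muthukrishnan, 2005), and per-client hashing (Wang et al., 2017). The additional ingredient is recovering exact counts from a ring of roughly square-root size. That scale was suggested by the odd-cycle example of Raz (2008).

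## 3 Preliminaries

**Notation.** There are $n\ge3$ clients, $d\ge 1$ coordinates and $b\ge2$ buckets. Logarithms are base two. Put $[n]=\{1,\dots,n\}$, $\ell=\lceil\log n\rceil$ and $\Lambda=\lceil\log(ndb)\rceil$. Random variables have finite support, and $H$ and $I$ denote entropy and mutual information. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Secure computation.** An additive sharing of $s\in\mathbb Z_M$ is a uniformly random pair with sum $s$. Given input-independent correlated randomness from a dealer, two semi-honest parties can evaluate a Boolean circuit of size $\sigma$ with perfect privacy and $O(\sigma)$ bits of communication (Goldreich et al., 1987; Beaver, 1991).

**Transcripts.** In a deterministic two-party protocol, the input pairs that produce a given transcript form a product set. A transcript of at most $T$ bits has entropy at most $T$.

## 4 Problem Description

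### 4.1 Protocols and Threat Model

Client $i$ holds $\boldsymbol x_i\in[b]^d$. Using public coins $R$ and independent private coins, it sends a share $A_i$ to server $S_0$ and a share $B_i$ to server $S_1$. The encoding is arbitrary and may depend on $i$. The servers then interact, possibly using a dealer whose randomness is independent of the clients, and $S_0$ outputs $\boldsymbol y\in[b]^d$.

The protocol has **upload** $u$ if each share takes at most $2^{ud}$ values. It has **traffic** $c$ if the servers exchange at most $cd$ bits.

**Definition 1** (Share privacy). *A protocol is $\lambda$-private if $I(\boldsymbol x_i;A_i\mid R)\le\lambda d$ and $I(\boldsymbol x_i;B_i\mid R)\le\lambda d$ for every $i$ and every distribution of $\boldsymbol x_i$ independent of $R$.*

This is the only privacy that the lower bound assumes. The interaction between the servers may leak anything.

**Definition 2** (Robustness). *Let $1\le f<n/2$ and $\Delta=n-2f$. A protocol is $f$-robust if, for every input, the following holds with probability at least $1-n^{-3}$. In every coordinate $k$, at least $f+1$ of the values $\boldsymbol x_i(k)$ are at most $\boldsymbol y(k)$, and at least $f+1$ are at least $\boldsymbol y(k)$.*

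Equivalently, the output lies in the range of the honest inputs, whichever $f$ clients are faulty. This is the property of the median on which SRFL's robustness proof rests (its Lemma E.1). As in SRFL, faulty clients follow the protocol on arbitrary inputs. The *exact median* is the $\lceil n/2\rceil$-th smallest value. When $\Delta=1$, it is the only valid output.

### 4.2 Baseline Solutions

SRFL is $0$-private and exact. With the smallest ring that accommodates its counts, it has upload $b(\log n+O(1))$ and, given a dealer, traffic $O(b\log n)$. At the other extreme, clients can share their bucket indices in binary. The upload is then $\lceil\log b\rceil$, but the selection circuit has size at least $n$.

## 5 Median Computation with Shorter Shares

**Summary of the key idea.** Fix a coordinate, and let $G(\theta)$ be the number of inputs at most $\theta$. Binary search reads only $\lceil\log b\rceil$ values of $G$. It therefore suffices that any one value can be estimated from a few sums of shares.

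---

**Algorithm 1** Median from a count estimator $\hat G$ (one coordinate)

Each client additively shares the vector required by the estimator.

The servers set $(lo,hi)=(0,b)$ and repeat while $hi-lo>1$:

1. Set $\theta=\lfloor(lo+hi)/2\rfloor$ and locally form shares of the sums needed for $\hat G(\theta)$.
2. Securely evaluate whether $\hat G(\theta)\ge n/2$, opening only this bit.
3. If so, set $hi=\theta$. Otherwise set $lo=\theta$.

The output is $hi$.

---

The servers split the clients into $g$ groups and estimate each group's count inside the secure circuit. We use three estimators.

- **Residues.** Clients share their $b-1$ threshold bits modulo a small number $M$. Further sums tell the circuit how to undo the wrap-around.
- **Exact hashing.** Clients share hash tables about as wide as a group, repeated so that some copy has no collision.
- **Noisy hashing.** Clients share tables just wide enough to keep the collision noise below $\Delta/2$.

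**Complexity.** The traffic is $g\Lambda^{O(1)}$. Appendix A gives the details.

## 6 Theoretical Guarantees

### 6.1 Upload, Traffic and Robustness

**Theorem 6.1** (Lower bound). *Let $r=1$ if $\Delta=1$, and $r=\ell$ otherwise. Every $\lambda$-private, $f$-robust protocol with upload $u$ and traffic $c$ satisfies, for each integer $2\le m\le b$,*

$$ru\ \ge\ (m-1)\Big(\frac12\log\frac1\eta-10\Big),\qquad\text{where}\quad \eta=\frac{m\,(4\Delta^2+(c+1)\ell)}{f}+r\lambda .$$

The bound does not depend on $d$, so coding coordinates jointly cannot evade it.

**Theorem 6.2** (Protocols). *There is an absolute constant $\gamma$ such that, for every $g\in[n]$, the following $0$-private protocols exist, each with traffic at most $g\Lambda^\gamma$ and failure probability at most $n^{-3}$.*

*(a) If $bg\le n$: an exact median with $u\le(b-1)\big(\frac12\log\frac n{bg}+O(\log\Lambda)\big)$.*

*(b) An exact median with $u=O(\Lambda^3n/g)$.*

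*(c) If $\Delta^2\ge\Lambda^\gamma$: an $f$-robust protocol with $u=O(\Lambda^6(1+n/\Delta^2))$, already for $g=1$.*

*In each protocol, the view of one semi-honest server and any set of clients can be perfectly simulated from the public coins, those clients' inputs, and the output.*

Let $u^*$ be the least upload of a $0$-private, $f$-robust protocol with traffic $c$.

**Theorem 6.3** (Trade-off). *Let $c\ge\Lambda^\gamma$ and $\mu=1+\min\{b,\,n/(c+\Delta^2)\}$. Then*

$$\Omega(\mu/\log^2n)\ \le\ u^*+1\ \le\ \Lambda^{O(1)}\mu. \tag{1}$$

*If also $\Delta=1$ and $bc\le n$, then*

$$u^*=(b-1)\Big(\frac12\log\frac n{bc}\pm O(\log\Lambda)\Big). \tag{2}$$

*The lower bound in (1) holds for all $c\ge1$, and for $\lambda$-private protocols with $\lambda\le2^{-23}/\ell$.*

### 6.2 Overview of the Lower Bound

By simulating extra clients, the servers can use a median protocol to estimate the histogram of $f$ real clients. An orthogonality argument divides both the squared error and the communication among those clients. For some client, the unit vector is therefore close to a sum of two terms, one known to each server, although each server knows almost nothing about it.

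We then resample that client's two shares alternately, each given the other. Privacy makes the inputs encountered along this walk nearly independent, so their signed histogram has high entropy. Approximate additivity makes the same histogram telescope, so it is nearly determined by the first and last share. Hence a share must have high entropy. Appendix C gives the proof.

## 7 Conclusion

For two servers with information-theoretically private shares, an upload proportional to the number of buckets is necessary, up to logarithmic factors, whenever $b(c+\Delta^2)\le n$. Beyond that point, hashing is optimal up to polylogarithmic factors.

The bounds are asymptotic and say little about federations of a few hospitals. They do not cover computationally hiding shares, a third server, or repeated interaction with the clients, and they do not bound the total cost of training. A polylogarithmic gap remains outside the range of (2).

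# A Full Description of the Protocols

This appendix proves the correctness and cost claims of Theorem 6.2.

**Binary search.** Suppose $|\hat G(\theta)-G(\theta)|<\Delta/2$ for all $\theta\in[b-1]$. Algorithm 1 then maintains $G(hi)>f$ and $G(lo)<n-f$. It ends with $lo=hi-1$, so its output satisfies Definition 2. If $\hat G=G$, the output is the exact median.

Split the clients into $g$ groups of size at most $s=\lceil n/g\rceil$. The estimator $\hat G$ is the sum of the groups' estimates. Below, *with high probability* means with failure probability $2^{-K'\Lambda}$, for a constant $K'$ as large as we wish. There are $O(ndb\Lambda)$ events in total, so all hold together with probability at least $1-n^{-3}$.

**Hash tables.** Place the buckets at the leaves of a binary tree of depth $L=\lceil\log b\rceil$. For $\theta<b$, the set $[\theta]$ is a disjoint union of at most $L$ dyadic intervals.

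A table of width $w\ge2$ is built as follows. For each client, coordinate and level, the public coins specify an independent random map $h$ from that level's intervals to $[w]$. The client shares, modulo $2^{\ell+1}$, the unit vector at the hash of the interval containing its input. This costs $O(w\Lambda^2)$ bits per coordinate.

To query an interval $J$ in a group of $s'\le s$ clients, the servers add cell $h(J)$ of every member, using that member's map. If $N$ members have inputs in $J$, the sum is distributed as

$$Q=N+\mathrm{Bin}(s'-N,1/w). \tag{3}$$

Thus $(wQ-s')/(w-1)$ is an unbiased estimate of $N$. By Bernstein's inequality, its error is $O(\sqrt{s\Lambda/w}+\Lambda)$ with high probability. Summing over at most $L$ intervals, each threshold count of the group is estimated within

$$E=K\Lambda^2\big(1+\sqrt{s/w}\big) \tag{4}$$

for an absolute constant $K$.

**Part (c).** Take one group and $w=\max\{2,\lceil n(8K\Lambda^2/\Delta)^2\rceil\}$. For large enough $\gamma$, the hypothesis gives $\Delta\ge8K\Lambda^2$. Then $E\le\Delta/4$, and the upload is as claimed.

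**Part (b).** Take $O(\Lambda)$ independent tables of width $2s$. By (3), each gives $Q\ge N$, with equality with probability at least $1/2$. Their minimum equals $N$ with high probability. The upload is $O(s\Lambda^3)$.

**Part (a).** Each client shares the $b-1$ bits $\mathbf 1\{x\le\theta\}$ modulo a power of two $M$. There are two cases.

*Case $b>\Lambda^3$.* Add a table of width $\lceil b/\Lambda^2\rceil$, which costs $O(b)$ bits. Since $bg\le n$, (4) gives $E=O(\Lambda^3\sqrt{n/(bg)})$. Let $M$ be the least power of two above $2E$. A group's count is the unique integer within $E$ of its estimate that has the right residue modulo $M$.

*Case $b\le\Lambda^3$.* Let $\mathcal I_0$ be a group. Using public coins, form $\mathcal I_{j+1}$ by keeping each member of $\mathcal I_j$ independently with probability $1/2$. With high probability $\mathcal I_\rho$ is empty for a fixed $\rho=O(\Lambda)$. If $G_j$ counts the inputs at most $\theta$ in $\mathcal I_j$, then

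$$G_0=\sum_{j=0}^{\rho-1}2^j\,(G_j-2G_{j+1}).$$

Given $\mathcal I_j$, the difference $G_j-2G_{j+1}$ is a sum of at most $s$ independent random signs. By Hoeffding's inequality, its magnitude is $O(\sqrt{s\Lambda})$ with high probability. Let $M$ be the least power of two above twice this bound. The servers hold shares of each difference modulo $M$. The circuit recovers the differences as signed integers and computes $G_0$.

In both cases $\log M\le\frac12\log\frac n{bg}+O(\log\Lambda)$, which gives the stated upload.

**Traffic.** In all three protocols, a query uses $\Lambda^{O(1)}$ arithmetic operations per group on integers of $O(\Lambda)$ bits. There are at most $L$ queries per coordinate. Since $\Lambda\ge3$, the traffic is at most $g\Lambda^\gamma$ for a suitable $\gamma$. $\square$

# B Security Proof

Each share is uniform given $R$ and the inputs, so the protocols are $0$-private. Each opened bit depends only on reconstructed sums, and hence only on the inputs and $R$. These bits are also determined by the output, because they describe the binary search path to it.

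The simulator runs the corrupted clients honestly and gives the corrupted server uniform shares for the other clients. It reads the opened bits off the output and invokes the circuit simulator for each one. Sequential composition completes the proof of Theorem 6.2. $\square$

In part (c), the revealed output need not be the exact median. The guarantee is relative to the value actually output.

# C Detailed Lower Bound Analysis

Fix a protocol and $m$ as in Theorem 6.1. For $\boldsymbol x\in[m]^d$, let $e(\boldsymbol x)\in\{0,1\}^{d\times m}$ be its coordinate-wise one-hot encoding. Let $X_1,\dots,X_f$ be independent and uniform on $[m]^d$, and put $S=\sum_{i\le f}e(X_i)$. Norms are Euclidean.

Each of these $f$ clients makes $r$ independent uploads, each with its own public coins. In this appendix $A_i$ and $B_i$ denote the resulting $r$-tuples. We enlarge $R$ to contain all coins except the private coins of these $f$ clients. In particular, the coins of the servers and the dealer become public. Given $R$, the triples $(X_i,A_i,B_i)$ are independent. The $r$ uploads are independent given $(X_i,R)$, so

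$$H(A_i\mid R)\le rud,\qquad I(X_i;A_i\mid R)\le r\lambda d,\qquad I(X_i;B_i\mid R)\le r\lambda d. \tag{5}$$

**Lemma C.1.** *By exchanging at most $T=m\ell(c+1)d$ bits, the servers can compute an estimate $\hat S$, determined by $R$ and the transcript, with $\mathbb E\|S-\hat S\|^2\le V=4dm\Delta^2$.*

*Proof.* Fix $\theta\in[m-1]$ and let $G_k=|\{i\le f:X_i(k)\le\theta\}|$. For a query $\boldsymbol z\in\{0,\dots,n-f\}^d$, the servers simulate $n-f$ further clients using public coins. In coordinate $k$, the first $\boldsymbol z(k)$ of these hold $1$ and the rest hold $m$. The servers run the protocol, and $S_0$ announces the $d$ bits $\mathbf 1\{\boldsymbol y(k)\le\theta\}$. A valid output satisfies

$$\boldsymbol y(k)\le\theta\ \Rightarrow\ G_k+\boldsymbol z(k)\ge f+1,\qquad \boldsymbol y(k)>\theta\ \Rightarrow\ G_k+\boldsymbol z(k)\le n-f-1 .$$

The servers perform binary search in all coordinates at once, maintaining $z_k^-<z_k^+$ with

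$$G_k+z_k^-\le n-f-1,\qquad G_k+z_k^+\ge f+1 .$$

Both inequalities hold for the initial values $(0,n-f)$, since $0\le G_k\le f$ and $n\ge2f+1$. After $\ell$ queries we have $z_k^+=z_k^-+1$; coordinates that finish early ignore later answers. If all outputs were valid, then $\hat G_k=\max\{0,f-z_k^-\}$ is within $\Delta-1$ of $G_k$.

The queries are adaptive, so the failure probability needs an argument.

- If $\Delta>1$, the $j$-th query uses the $j$-th upload. Given the inputs, that upload and its public coins are independent of the query. The run therefore fails with probability at most $n^{-3}$.
- If $\Delta=1$, all queries use the single upload. Valid outputs are unique, so the queries made under valid answers are functions of the inputs alone. We take a union bound over those queries.

In both cases the search fails with probability at most $\ell n^{-3}$. Since $\hat G_k,G_k\in[0,f]$,

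$$\mathbb E(\hat G_k-G_k)^2\le(\Delta-1)^2+\ell f^2n^{-3}\le\Delta^2 .$$

Do this separately for each $\theta$, reusing the uploads. The counts at $\theta=0$ and $\theta=m$ are known. Each entry of $S$ is a difference of two consecutive counts, so it is estimated with mean squared error at most $4\Delta^2$. There are at most $m\ell$ runs, each costing at most $(c+1)d$ bits. $\square$

Let $\Pi$ consist of $R$ and the transcript, and put $W_j=(\Pi,A_{<j},B_{>j})$. Choose $\mathbb R^{d\times m}$-valued functions $\varphi_j,\psi_j$ to minimize $\mathbb E\|D_j\|^2$, where

$$D_j=e(X_j)-\varphi_j(W_j,A_j)-\psi_j(W_j,B_j).$$

This is an orthogonal projection in a finite-dimensional space, so

$$\mathbb E[D_j\mid W_j,A_j]=\mathbb E[D_j\mid W_j,B_j]=0. \tag{6}$$

**Lemma C.2.** *We have*

$$\sum_{j\le f}\mathbb E\|D_j\|^2\le V,\qquad \sum_{j\le f}\big[I(X_j;W_j,A_j)+I(X_j;W_j,B_j)\big]\le2T+2fr\lambda d .$$

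*Proof.* For $1\le j\le f+1$, let $K_j=(\Pi,A_{<j},B_{\ge j})$. Then $K_j=(W_j,B_j)$ and $K_{j+1}=(W_j,A_j)$ for $j\le f$.

Given $\Pi$, the joint mass function of the clients' triples is proportional to a product over clients, times an indicator depending on $A=(A_i)_i$, times an indicator depending on $B=(B_i)_i$. Once $A_{<j}$ and $B_{\ge j}$ are fixed as well, it factors into two parts. Therefore,

$$\text{given }K_j,\quad (X_{<j},B_{<j})\ \text{ and }\ (X_{\ge j},A_{\ge j})\ \text{ are independent.} \tag{7}$$

Call these the left and right blocks at $j$. Orthogonality below refers to the inner product $\mathbb E\langle\cdot,\cdot\rangle$.

Let $i<j$. Given $K_j$, both $e(X_i)$ and $D_i$ are functions of the left block. The residual $D_j$ is a function of the right block and has conditional mean zero by (6). So $D_j$ is orthogonal to $e(X_i)$ and to $D_i$.

Let $i>j$. Given $K_{j+1}$, the residual $D_j$ is a mean-zero function of the left block at $j+1$, and $e(X_i)$ is a function of the right block. So $D_j$ is again orthogonal to $e(X_i)$.

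By (6), $D_j$ is also orthogonal to $\hat S$, $\varphi_j(W_j,A_j)$ and $\psi_j(W_j,B_j)$. With $D=\sum_jD_j$, we obtain

$$\mathbb E\langle S-\hat S,D\rangle=\sum_j\mathbb E\langle e(X_j),D_j\rangle=\sum_j\mathbb E\|D_j\|^2=\mathbb E\|D\|^2 .$$

Cauchy–Schwarz gives the first claim.

For the second claim, the chain rule and the independence of the clients give

$$I(X_j;W_j,A_j)=I(X_j;A_j\mid R)+I(X_j;\Pi\mid R,A_{\le j},B_{>j}).$$

Given $(R,A_{\le j},B_{>j})$, the shares $A_{>j}$ are independent of $(X_j,B_j)$. The last term is therefore at most

$$I(X_j,B_j;\Pi\mid R,A,B_{>j})=I(B_j;\Pi\mid R,A,B_{>j}).$$

The equality holds because, given $(R,A,B_{\ge j})$, the transcript is a function of $B_{<j}$, which is conditionally independent of $X_j$. These terms sum to $I(B;\Pi\mid R,A)\le T$. By (5), $\sum_jI(X_j;W_j,A_j)\le T+fr\lambda d$. Exchanging the servers and reversing the order of the clients bounds the other sum. $\square$

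**Lemma C.3.** *Let $(W,X,A,B)$ be random variables with $X$ uniform on $[m]^d$, where $m\ge2$. Suppose $D=e(X)-\varphi(W,A)-\psi(W,B)$ satisfies $\mathbb E[D\mid W,A]=\mathbb E[D\mid W,B]=0$, and that for some $\eta>0$,*

$$\mathbb E\|D\|^2+\tfrac12\big[I(X;W,A)+I(X;W,B)\big]\le\eta d .$$

*Then $H(A\mid W)\ge d(m-1)\big(\frac12\log\frac1\eta-10\big)$.*

*Proof.* We may assume $\eta\le1$. Put $\kappa=\lfloor1/\eta\rfloor$ and $t=m\kappa$. Then $\kappa\ge1/(2\eta)$ and $t\eta\le m$.

Sample $(W,A^0)$ from the law of $(W,A)$, and keep $W$ fixed. For $s=1,\dots,t$, with fresh randomness:

1. Sample $(X^s,B^s)$ from the law of $(X,B)$ given $W$ and $A=A^{s-1}$.
2. Sample $(\tilde X^s,A^s)$ from the law of $(X,A)$ given $W$ and $B=B^s$.

By induction, both $(W,X^s,A^{s-1},B^s)$ and $(W,\tilde X^s,A^s,B^s)$ have the law of $(W,X,A,B)$. Let $D^s$ and $\tilde D^s$ be their residuals. We bound the entropy of

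$$Z=\sum_{s=1}^t\big(e(X^s)-e(\tilde X^s)\big)\in\mathbb Z^{d\times m}$$

from both sides.

*Lower bound.* Let $Y=(X^1,\tilde X^1,\dots,X^t,\tilde X^t)$. Conditioning each entry on the entire past of the walk gives

$$H(Y\mid W,A^0)\ge tH(X\mid W,A)+tH(X\mid W,B)\ge2td\log m-2md .$$

Fixing $Z$ and all the $\tilde X^s$ fixes the histogram of $X^1,\dots,X^t$ in every coordinate. By Lemma E.1, each value of $Z$ thus arises from at most $m^{2td}\kappa^{-d(m-1)/2}$ values of $Y$. Hence

$$H(Z\mid W,A^0)\ge\tfrac12d(m-1)\log\kappa-2md. \tag{8}$$

*Upper bound.* The $\psi$ terms cancel and the $\varphi$ terms telescope:

$$Z=\varphi(W,A^0)-\varphi(W,A^t)+\sum_{s=1}^t(D^s-\tilde D^s).$$

Each residual has mean zero given the past of the walk. The last sum therefore has second moment $2t\,\mathbb E\|D\|^2\le2md$. Lemma E.2 gives $H(Z\mid W,A^0,A^t)\le2.6\,md$. Since $H(A^t\mid W)=H(A\mid W)$,

$$H(Z\mid W,A^0)\le H(A\mid W)+2.6\,md. \tag{9}$$

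Combine (8) and (9), using $\log\kappa\ge\log(1/\eta)-1$ and $m\le2(m-1)$. $\square$

*Proof of Theorem 6.1.* By Lemma C.2 and averaging, some $j\le f$ satisfies

$$\mathbb E\|D_j\|^2+\tfrac12\big[I(X_j;W_j,A_j)+I(X_j;W_j,B_j)\big]\le\frac{V+T}f+r\lambda d=\eta d .$$

By (6), Lemma C.3 applies to $(W_j,X_j,A_j,B_j)$. Finally, $H(A_j\mid W_j)\le H(A_j\mid R)\le rud$ by (5). $\square$

# D Proof of the Trade-off

*Lower bound in (1).* If $\Delta>n/2$, then $\mu\le3$ and there is nothing to prove. Otherwise $f\ge n/4$, and for $c\ge1$,

$$\eta\le16m\ell(c+\Delta^2)/n+\ell\lambda .$$

Take $m=\big\lfloor\min\{b,\,2^{-27}n/(\ell(c+\Delta^2))\}\big\rfloor$. If $m\ge2$, then $\eta\le2^{-22}$, and Theorem 6.1 gives $\ell u\ge m-1$. That inequality is trivial if $m<2$. Since $\ell\ge2$, we get $u+1\ge\max\{1,(m+1)/\ell\}=\Omega(\mu/\ell^2)$.

*Upper bound in (1).* Use Theorem 6.2.

- If $b\le n/(c+\Delta^2)$, part (a) with $g=1$ gives $u=O(b\Lambda)$.
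- Otherwise, if $\Delta^2\ge c$, use part (c).
- In the remaining case, use part (b) with $g=\min\{n,\lfloor c/\Lambda^\gamma\rfloor\}$.

*Equation (2).* For $\Delta=1$ we have $r=1$ and $f\ge n/3$. Theorem 6.1 with $m=b$ and $\lambda=0$ has $\eta=O(bc\ell/n)$, which gives the lower bound. Theorem 6.2(a) with $g=\lfloor c/\Lambda^\gamma\rfloor$ gives the upper bound. $\square$

# E Auxiliary Lemmas

**Lemma E.1.** *Let $m\ge2$ and $\kappa\ge1$ be integers, and $t=m\kappa$. At most $m^t\kappa^{-(m-1)/2}$ sequences in $[m]^t$ have any given histogram.*

*Proof.* The largest multinomial coefficient is $t!/(\kappa!)^m$. Stirling's bounds $t!\le e\sqrt t\,(t/e)^t$ and $\kappa!\ge\sqrt{2\pi\kappa}\,(\kappa/e)^\kappa$ show that it is at most

$$e\sqrt m\,(2\pi)^{-m/2}\cdot m^t\kappa^{-(m-1)/2}.$$

The first factor is less than one for $m\ge2$. $\square$

**Lemma E.2.** *Let $Z\in\mathbb Z^p$ be random, and suppose $\mathbb E\|Z-\zeta(F)\|^2\le2p$ for a random variable $F$ and a function $\zeta$. Then $H(Z\mid F)\le2.6\,p$.*

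*Proof.* Let $\xi$ be independent and uniform on $[-\frac12,\frac12]^p$, and write $h$ for differential entropy. Then

$$H(Z\mid F)=h(Z+\xi\mid F)\le h(Z+\xi-\zeta(F)).$$

The last vector has second moment at most $(2+\frac1{12})p$. The isotropic Gaussian maximizes entropy under this constraint, giving the bound $\frac p2\log\big(2\pi e\cdot\frac{25}{12}\big)<2.6\,p$. $\square$
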